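# Refereeing the Disagreement: One-Round Model Selection for Every Metric Loss with Matching Label-Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer choosing among black-box models can afford few ground-truth labels and cannot trust the vendors. In refereed learning, a verifier makes this choice with the help of two competing provers, one of whom is honest. The known label-efficient protocols find a model within a factor $1+\varepsilon$ of the best under zero-one loss, but only within $3+\varepsilon$ under general metric losses. We close this gap using a support identity: the loss difference between two models is controlled by their disagreement, which can be computed without labels. Our protocol attains $1+\varepsilon$ for every metric loss. It takes one round, the verifier buys at most one label, and the provers run in polynomial time with an NP oracle. For two models and an arbitrary loss, we determine the best attainable factor and give label-complexity bounds that match up to universal constants. For $k$ models, any metric loss and fixed confidence, the label complexity is $\Theta(k/\varepsilon+\log k/\varepsilon^2)$. For $p$-th powers of metrics, the worst case is $\Theta(k/\varepsilon^p+\log k/\varepsilon^2)$.

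## 1 Introduction

Accurate models are hard to compare. Their errors may sit on a tiny part of the input space, and checking one prediction may take a laboratory experiment. An additive guarantee says nothing once all losses fall below its tolerance. The natural target is therefore multiplicative: find a model whose loss is at most $\alpha$ times the smallest, however small that is.

Canetti, Linder and Wagaman (2026) introduced refereed learning for this task. For two models and zero-one loss they obtain $\alpha=1+\varepsilon$ from $O(\varepsilon^{-2})$ labeled points, of which the verifier checks one. Their results leave three questions open.

1. For general metric losses their factor is $3+\varepsilon$. Is the 3 necessary, and what happens for losses that are not metrics?
2. On the domain $\{0,1\}^d$, their protocol uses $d$ rounds of bisection and provers that compute exact sums over the domain. Their hardness result only forces the provers to solve 3SAT. How much interaction and prover power is needed?
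3. What is the cost of choosing among $k$ models?

This paper answers these questions, the last for metric losses and their powers.

**From an additive identity to a multiplicative one.** Balachandran (2026) audits model updates by observing that a paired loss difference vanishes where the two models agree. In the soft form of this identity, the difference is bounded by the distance between their outputs. That paper uses the identity for additive certificates on i.i.d. traffic. For a metric loss $\ell$, the same observable distance is also a lower bound on the total loss:
$$|\ell(a,y)-\ell(b,y)|\;\le\;\ell(a,b)\;\le\;\ell(a,y)+\ell(b,y). \tag{1}$$
Suppose we sample inputs in proportion to the middle term. By the left inequality, a few labels estimate the loss difference to within $\varepsilon$ times the mean disagreement. By the right inequality, this is a relative error.

This already removes the factor 3. Our other results need more. For an arbitrary loss, we measure how badly (1) fails and show that this quantity determines the label complexity. For many models, we use a second support identity. After the disagreement is subtracted, the remainder of the difference is supported where a candidate departs from an incumbent *and* the incumbent is wrong.

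As in the earlier work, the verifier can query the probability mass function of the inputs. We take the ground truth to be deterministic.

**Contributions.**

1. **Every metric loss.** We obtain the factor $1+\varepsilon$ with $O(\varepsilon^{-2}\log(1/\beta))$ labels and failure probability $\beta$ (Corollary 6).
2. **One round and NP provers.** The verifier sends random coins and each prover replies once (Theorem 4). The provers' power matches the known 3SAT barrier.
3. **Matching bounds for arbitrary losses.** One explicit quantity determines the two-model label complexity (Theorems 5 and 8). It also gives the best factor attainable with a number of labels independent of $d$ (Corollary 10).
4. **Matching bounds for many models.** For fixed $\beta$, we find the dependence on $k$ and $\varepsilon$ with no logarithmic gap (Theorems 7 and 9).

**Why labels are the right cost.** Provers who evaluate the ground truth on all $2^d$ inputs can certify each loss exactly, using the summation protocol of Canetti, Linder and Wagaman. That only moves the experiments to another laboratory. We therefore count the honest provers' labels as well as the verifier's.

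## 2 Related Work

**Verifying models.** Goldwasser, Rothblum, Shafer and Yehudayoff (2021) verify learning with one prover and additive error. Refereed learning builds on refereed games and delegation (Feige and Kilian, 1997; Canetti, Riva and Rothblum, 2013). Canetti, Linder and Wagaman (2026) is the closest work. They already sample in proportion to $\ell(h_1(x),h_2(x))$ and already offload all labels but one to the provers. We keep both ideas and replace the test and the certification of samples.

**Paired comparison.** The support identity, its combination with anytime-valid inference, and the use of two worlds with identical unlabeled data come to us from Balachandran (2026). The triangle inequality plays a similar role in Indyk's (1999) comparison of candidate medians. It also appears in active regression (Chen and Dereziński, 2021; Musco, Musco, Woodruff and Yasuda, 2022), where large residuals are treated separately, as they are here. Our test uses betting (Waudby-Smith and Ramdas, 2024) and is in the spirit of tests between convex hypotheses (Goldenshluger, Juditsky and Nemirovski, 2015).

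**Selection among many models.** For real-valued predictions, selection is nearest-neighbor search with few probes of the query point. Herold, Nanongkai, Spoerhase, Varma and Wu (2025) obtain the factor $1+\varepsilon$ for $\ell_p$ norms with query time $\widetilde O(k)\cdot\mathrm{poly}(1/\varepsilon)$. They also seek small space, which we do not.

For binary labels, Ailon, Begleiter and Ezra (2012) estimate losses relative to a pivot, and Price and Zhou (2023) obtain a constant factor by pairwise elimination. Hanneke (2025) finds the optimal leading term for agnostic active learning, where the output need not be one of the given models. Our bounds cover every metric, return one of the given models, and have no dependence on the size of the best loss.

**Borrowed tools.** We use min-wise hashing (Indyk, 2001) and the link between sampling and approximate counting (Jerrum, Valiant and Vazirani, 1986). Letting the better of two witnesses win is familiar from symmetric alternation (Russell and Sundaram, 1998). Our tournament follows Falahatgar, Orlitsky, Pichapati and Suresh (2017). Adding a logarithmic barrier to entropic regularization is due to Bubeck, Cohen and Li (2018).

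## 3 Setting and the Support Identity

Let $|\mathcal Y|\ge2$, and let $\ell:\mathcal Y^2\to[0,\infty)$ satisfy $\ell(a,y)=0$ if and only if $a=y$. An instance consists of a distribution $Q$ on $\{0,1\}^d$, models $h_1,\dots,h_k$ and a ground truth $f$, all mapping $\{0,1\}^d$ to $\mathcal Y$. Write
$$L_i=\mathbb E_{x\sim Q}\,\ell(h_i(x),f(x)),\qquad \mathrm{OPT}=\min_i L_i .$$
Fix $\alpha>1$ and $\beta\in(0,1/8]$. Model $i$ is *acceptable* if $L_i\le\alpha\,\mathrm{OPT}$. A *label* is one evaluation of $f$.

A *selector* may read $Q$ and the models everywhere, and buys labels adaptively. It is $(\alpha,\beta)$-sound if, on every instance, it returns an acceptable model with probability at least $1-\beta$. Let $N_\ell(k,\alpha,\beta)$ be the least worst-case number of labels that suffices for every $d$, or $\infty$ if none does.

In a *refereed protocol*, a verifier and two provers have query access to the instance. The verifier's output must be sound whenever at least one prover is honest. Running all three parties honestly gives a selector, so in any sound protocol some party needs $N_\ell/3$ labels.

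The next assumption is used only to implement selectors as protocols.

**Assumption 1 (Finite precision).** Predictions, labels and $\alpha$ have $\lambda$-bit encodings. The values of $Q$, of $\ell$ and of the envelope defined below are multiples of $2^{-\lambda}$ and at most $2^\lambda$. The loss and the envelope are computable in polynomial time.

Put $\gamma=(\alpha-1)/(\alpha+1)$. For predictions $a,b$ and a label $y$, define
$$D=\ell(a,y)-\ell(b,y),\qquad S=\ell(a,y)+\ell(b,y).$$
An *envelope* is a function $m(a,b)$ with $0\le m\le S$ for all $y$. It measures disagreement without using the label. Define
$$V_m(\alpha)=\max\Big\{1,\ \sup_{a,b,y:\ |D|>\gamma S}\frac{D^2-\gamma^2S^2}{mS}\Big\}, \tag{2}$$
where a positive number divided by zero is $\infty$. We write $V_\ell(\alpha)$ for the value at the largest envelope, $m^*(a,b)=\inf_yS$. For a weight $\phi\ge0$ with positive mean, $Q_\phi$ denotes the distribution proportional to $Q\phi$.

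**Lemma 2 (Support identity).** *Let $k=2$ and $V_m(\alpha)<\infty$, and evaluate $D,S,m$ at $(h_1(x),h_2(x),f(x))$. If $h_1$ is unacceptable, then $\mathbb Em>0$ and*
$$\mathbb E_{Q_m}\Big[\frac{D-\gamma S}{m}\Big]=\frac{\mathbb E[(D-\gamma S)\mathbf 1\{m>0\}]}{\mathbb E m}>0 .$$

*Proof.* The inequality $L_1>\alpha L_2$ is equivalent to $\mathbb E[D-\gamma S]>0$. Where $m=0$, finiteness of (2) forces $D-\gamma S\le0$. Deleting those points therefore leaves the expectation positive. ∎

**Lemma 3 (Metric losses).** *If $\ell$ is a metric, then $m=\ell$ is an envelope and $V_m=1$. If $\ell=\mathrm{dist}^p$ for a metric $\mathrm{dist}$ and $p\ge1$, then $m=2^{-\lceil p\rceil}\ell$ is an envelope and $V_m=O_p(1+\gamma^{2-p})$.*

*Proof.* The first claim follows from (1). For the second, let $w=\mathrm{dist}(a,b)$ and let $v$ be the larger of the two distances to $y$. Then $w\le2v$, $S\ge v^p$ and $|D|\le pwv^{p-1}$. Hence $m\le S$ and $D^2/(mS)=O_p((v/w)^{p-2})$. For $p\le2$, use $v/w\ge1/2$. For $p>2$, note that $|D|>\gamma S$ implies $v/w<p/\gamma$. ∎

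## 4 The Protocol

The protocol has three tiers. Tier 0 supplies certified samples, Tier 1 uses them to compare two models, and Tier 2 handles many.

### 4.1 Tier 0, certified sampling

A *sampler* is a selector that sees the instance only through *requests*. A request specifies a weight $\phi\ge0$, which is a function of the $k$ predictions at $x$, and a number $z\ge0$, which is zero unless stated otherwise. The answer is $x$, together with its predictions, with probability $Q(x)\phi(x)/(\mathbb E\phi+z)$. With the remaining probability, or if the denominator vanishes, the answer is $\bot$. A *labeled* request also returns $f(x)$. An *efficient* sampler runs in polynomial time, and its requests, after rescaling, consist of an integer-valued circuit $\phi$ and an integer $z$.

To implement a request, give each $x$ the *tickets* $(x,j)$ for $1\le j\le2^\lambda Q(x)\phi(x)$, and give $\bot$ a total of $2^\lambda z$ tickets. A hash function $H$ assigns each possible ticket $u$ the key $(H(u),u)$, and keys are ordered lexicographically. The canonical answer is the ticket with the smallest key. If there are no tickets, the answer is "empty", with key $\infty$.

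The verifier sends the sampler's coins and one independent hash function per request. Each prover returns a transcript of the whole run. An entry contains the winning ticket, the values of $Q$ and the models at its point, and the label if one was requested.

The verifier replays both transcripts. It discards one that is malformed or that contains a ticket not justified by its own claimed values. If two different transcripts remain, it examines their first differing entry.

- If the tickets are equal, it queries one value on which the entries differ and keeps the transcript that is correct there.
- If the tickets differ, it checks whether the one with the smaller key exists, by querying $Q$ and the models. If it exists, the verifier keeps that transcript. Otherwise it keeps the other.

The verifier outputs the model selected by the surviving transcript.

### 4.2 Tier 1, a duel on the disagreement region

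Fix an envelope $m$ and a finite $V\ge V_m(\alpha)$, rounded up to an integer when efficiency is required. Set $\kappa=\gamma^2/(4V)$ and $\nu=\gamma/(2V)$. Make labeled requests with weight $m$. If the answer is $\bot$, return $h_1$ without buying a label.

Each model starts with wealth 1. Each labeled point multiplies the two wealths by
$$F^1=1-\kappa+\nu\,\frac{\gamma S-D}{m},\qquad F^2=1-\kappa+\nu\,\frac{\gamma S+D}{m}. \tag{3}$$
Stop at the first time $t$ at which some wealth $W_t^i$ is at least $(1-\kappa)^t/\beta$, and return that model. The duel never needs to know $\mathbb Em$.

### 4.3 Tier 2, many models

Let $\ell=\mathrm{dist}^p$ and $\alpha=1+\varepsilon$ with $\varepsilon\le1$. The *tournament* pairs up the surviving models in each round $j$, with a bye if needed. It runs duels with factor $1+\varepsilon/(4j^2)$ and failure probability $2^{-j}\beta$. For $p\ge2$ this is the whole algorithm.

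For $1\le p<2$, take $\varepsilon\le1/4$, put $\xi=\beta/7$ and $\Lambda=\lceil\varepsilon^{-p}\rceil$, and proceed in three steps.

**Step 1: an incumbent.** Run the tournament with factor 2 and failure probability $\xi$. Call the winner $h_0$ and its loss $L_0$. Define the following functions of $x$:
$$\eta_i=\ell(h_i,h_0),\qquad r=\ell(h_0,f),\qquad e_i=\ell(h_i,f)-r-\eta_i .$$
With $\rho_i=\mathbb E\eta_i$, we have
$$L_i-L_0=\rho_i+\mathbb E e_i . \tag{4}$$
The first term needs no labels. The residual $e_i$ vanishes unless both $\eta_i>0$ and $r>0$. Using unlabeled requests, compute estimates $\hat\rho_i\in[\rho_i,(1+\varepsilon)\rho_i]$ as in Appendix B.3. If all are zero, return $h_0$.

**Step 2: a shortlist.** Let $\mu$ be the average of $\eta_i/\hat\rho_i$ over those $i$ with $\hat\rho_i>0$. Draw $\lceil32k\Lambda/\xi\rceil$ labeled points from $Q_\mu$, and let $\tau$ be 16 times the sample mean of $r/\mu$. Put $I=\{i:\hat\rho_i\le\tau\}$ and $K=|I|$. If $\hat\rho_i=0$ throughout $I$, return $h_0$.

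**Step 3: reweighting.** Let $\mathcal W$ be the set of probability vectors on $I$ with all entries at least $1/(2K)$. Define
$$\Phi(w)=c_1\sum_i\log\frac1{w_i}+c_2\sum_iw_i\log w_i,\qquad c_1=18\varepsilon\Lambda\tau,\quad c_2=\tau/\varepsilon .$$
For $t=1,\dots,T$, where $T=\lceil k\Lambda+\varepsilon^{-2}\log k\rceil$:

1. Let $w_t$ minimize $\Phi(w)+\sum_{s<t}\langle g_s,w\rangle$ over $\mathcal W$. Choose dyadic numbers $\omega_{t,i}\in[w_{t,i},2w_{t,i}]$.
2. Put $\mu_t=\sum_i\omega_{t,i}\eta_i$ and $Z_t=\sum_i\omega_{t,i}\hat\rho_i$. Draw one labeled point from $Q_{\mu_t}$.
3. At that point, set $g_{t,i}=\hat\rho_i+Z_t\,e_i\mathbf 1\{r\le\Lambda\eta_i\}/\mu_t$.

Finally, choose $t$ uniformly and return model $i$ with probability $2w_{t,i}-1/K$.

## 5 Theory

Appendix A states the standard tools we use, and Appendix B gives the proofs.

### 5.1 Validity

**Theorem 4 (Refereeing a sampler).** *Under Assumption 1, for any $\delta\in(0,1/2)$, Tier 0 turns an efficient sampler using at most $n$ labels into a one-round protocol. Whenever one prover is honest:*

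1. *The output is within total variation distance $\delta$ of the sampler's output.*
2. *The verifier buys at most one label and makes at most $k+1$ other queries.*
3. *An honest prover buys at most $n$ labels. It runs in polynomial time with an NP oracle relative to $Q$ and the models.*

*Communication and verifier time are polynomial in the sampler's running time and in $d,k,\lambda,\log(1/\delta)$. With a second round, the verifier needs only one query of any kind.*

When $Q$ and the models are given as circuits, the oracle is an ordinary SAT oracle. Canetti, Linder and Wagaman show that any protocol with a purely multiplicative guarantee can be used to decide 3SAT.

**Theorem 5 (The duel).** *The duel is $(\alpha,\beta)$-sound and uses at most $\lceil4V\gamma^{-2}\log(1/\beta)\rceil$ labels. In particular,*
$$N_\ell(2,\alpha,\beta)\le\Big\lceil\frac{4V_\ell(\alpha)}{\gamma^2}\log\frac1\beta\Big\rceil .$$

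### 5.2 Label-complexity upper bounds

**Corollary 6 (Every metric loss).** *Let $\ell$ be a metric, let $\varepsilon\in(0,1]$, and suppose Assumption 1 holds. There is a one-round $(1+\varepsilon,\beta)$-sound protocol for two models in which the verifier buys at most one label. Each honest prover buys $n=O(\varepsilon^{-2}\log(1/\beta))$ labels, and the communication is $n\cdot\mathrm{poly}(d,\lambda,\log(n/\beta))$ bits.*

**Theorem 7 (Many models).** *Fix $p\ge1$ and $\beta$. For every metric, with $\ell=\mathrm{dist}^p$, and all $k\ge2$ and $\varepsilon\in(0,1/8]$,*
$$N_\ell(k,1+\varepsilon,\beta)=O_{p,\beta}\Big(\frac k{\varepsilon^p}+\frac{\log k}{\varepsilon^2}\Big).$$
*Under Assumption 1, a protocol with the properties in Theorem 4 attains this bound.*

For a metric loss, the tournament alone would spend on the order of $k/\varepsilon^2$ labels. Identity (4) is what separates the factor $k$ from the factor $\varepsilon^{-2}$.

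### 5.3 Matching label-complexity lower bounds

**Theorem 8 (Two models, any loss).** *If $\alpha\le3$ or $V_\ell(\alpha)>32$, then*
$$N_\ell(2,\alpha,\beta)\ge\frac{V_\ell(\alpha)}{128\,\gamma^2}\log\frac1{4\beta}.$$

In this range, Theorems 5 and 8 match up to a universal constant, with the same $\alpha$ on both sides. Outside it, $O(\log(1/\beta))$ labels suffice.

**Theorem 9 (Many models).** *Let $k\ge2$ and $\varepsilon\le1/8$. Suppose either that $p=1$ and $\ell$ is any metric, or that $p\ge1$ and $\ell(a,y)=|a-y|^p$ on $\mathbb R$. Then*
$$N_\ell(k,1+\varepsilon,\beta)=\Omega_p\Big(\frac k{\varepsilon^p}+\frac{\log k}{\varepsilon^2}\Big).$$

### 5.4 Beyond metric losses

The best factor for a general loss is determined by the labels that are far from both predictions.

**Corollary 10 (The best attainable factor).** *Define*
$$\alpha^*(\ell)=\lim_{s\to\infty}\ \sup\Big\{\frac{\ell(a,y)}{\ell(b,y)}:\ S>s\,m^*(a,b)\Big\}\in[1,\infty].$$
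*Then $N_\ell(2,\alpha,\beta)$ is finite for $\alpha>\alpha^*(\ell)$ and infinite for $1<\alpha<\alpha^*(\ell)$.*

By Lemma 3, $\alpha^*=1$ for all powers of metrics, including squared error.

In contrast, $\alpha^*=\infty$ for the Bernoulli relative entropy $\ell(a,y)=\mathrm{kl}(y,a)$ on $(0,1)$. To see this, take $a=z^j$, $b=z$ and $y=1/2$, and let $z\to0$. The loss ratio tends to $j$, while $S\to\infty$ and $m^*\le\mathrm{kl}(a,b)\to0$. For this loss, no refereed protocol achieves any constant factor with a number of labels independent of $d$.

## 6 Limitations and Scope

**Confidence.** The two-model bounds are tight in $\beta$. The $k$-model bounds are tight only for fixed $\beta$.

**Losses.** For $k>2$ we treat only powers of metrics. When $p>1$, the matching lower bound is for the real line, and particular metric spaces may be easier.

**Access.** The one-label verifier relies on a deterministic ground truth. Canetti, Linder and Wagaman show that sample access to $Q$ cannot replace queries to its mass function.

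**Computation.** An NP oracle may be expensive in practice. We have not optimized constants or run experiments.

## 7 Conclusion

Under a metric loss, the disagreement between two models bounds their loss difference from above and their total loss from below. This removes the factor 3 from refereed learning. The extent to which the two bounds fail determines the cost of comparing two models under any other loss, and subtracting the disagreement gives the optimal cost for many models. One round and one verifier label suffice throughout.

## Appendix A. Standard Tools

**Min-wise hashing (Indyk, 2001).** There are constants $c,c'$ with the following property. Let $\delta\le1/2$, and let $H:[M]\to[M]$ be $\lceil c'\log(1/\delta)\rceil$-wise independent. If $U\subseteq[M]$ and $|U|\le\delta M/c$, then each $u\in U$ is the unique minimizer of $H$ on $U$ with probability $(1\pm\delta)/|U|$. The minimizer is therefore within total variation distance $\delta$ of uniform, however ties are broken. When $M$ is a power of two, random polynomials give such an $H$ with $O(\log(1/\delta)\log M)$ bits.

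**Ville's inequality.** A nonnegative supermartingale started at 1 ever reaches $1/\beta$ with probability at most $\beta$.

**Le Cam's inequality.** The affinity of two laws is $\int\sqrt{dP\,dP'}$. The two error probabilities of any test between them sum to at least half the squared affinity.

## Appendix B. Proofs

### B.1 Proof of Theorem 4

At the first differing entry, both transcripts answer the same request, because they share their coins and all earlier answers. The honest entry contains true values and the smallest existing ticket.

If the tickets agree, the disputed value identifies the honest transcript. If they differ and the smaller ticket exists, the larger one is not canonical. If the smaller ticket does not exist, its sender is dishonest. In every case the verifier keeps the honest transcript.

Suppose the sampler makes at most $R$ requests. Encode tickets in $[M]$, where $\log M$ is polynomial and large enough for min-wise hashing with error $\delta/R$. Each request is independent of its own hash function. Conditionally on the past, its canonical answer is therefore within $\delta/R$ of the ideal answer. Coupling the answers one at a time proves the first claim.

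The query counts follow from the verifier's two cases. An honest prover finds each minimum by binary search on the question "is there a ticket with key at most this value?". This is an NP question that does not involve $f$.

For the last claim, suppose the tickets differ. In a second round, ask the sender of the larger ticket to name a false value in the other entry. If that sender is honest, the smaller ticket does not exist, so such a value can be named. If that sender is dishonest, the other entry is honest and contains no false value. One query decides between these cases. ∎

### B.2 Proof of Theorem 5 and Corollary 6

If $\mathbb Em=0$, then $h_1$ is acceptable by Lemma 2. Otherwise, at a sampled point let $s=S/m\ge1$. We have $\nu\gamma=2\kappa$, $\nu^2V=\kappa$ and $\kappa\le1/4$. By (2) and (3),
$$F^1F^2=(1-\kappa)^2+4\kappa(1-\kappa)s-\nu^2\,\frac{D^2-\gamma^2S^2}{m^2}\ \ge\ 1-2\kappa+3\kappa s-\kappa s\ \ge\ 1 .$$
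Since also $F^1+F^2>0$, both factors are positive. Thus $\max_iW^i_t\ge1$ at all times, and the duel stops once $(1-\kappa)^t\le\beta$. This gives the label bound.

At most one model is unacceptable. By symmetry, suppose it is $h_1$. Lemma 2 gives $\mathbb E_{Q_m}F^1\le1-\kappa$, so $W_t^1/(1-\kappa)^t$ is a nonnegative supermartingale. By Ville's inequality, $h_1$ is returned with probability at most $\beta$.

For the corollary, use $V=1$ from Lemma 3 and $\gamma=\varepsilon/(2+\varepsilon)$. Run the duel with failure probability $\beta/2$ and apply Theorem 4 with $\delta=\beta/2$. The messages consist of $n$ hash functions and two transcripts of at most $n$ entries each. ∎

### B.3 Proof of Theorem 7

We need two lemmas. The first controls the residual in (4).

**Lemma 11.** *Let $1\le p\le2$ and drop the index $i$. Pointwise:*

- *(a) $e^2\le16\eta r$.*
- *(b) $|e|\le4\varepsilon\Lambda\eta$ if $r\le\Lambda\eta$, and $|e|\le4\varepsilon r$ otherwise.*
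- *(c) $\ell(h,f)\ge(1-2\varepsilon)r+\eta/2-2\min(r,\Lambda\eta)$.*

*Proof.* Let $u\le v$ be the numbers $\eta^{1/p}$ and $r^{1/p}$ in increasing order. The triangle inequality gives $(v-u)^p\le\ell(h,f)\le(v+u)^p$. Hence
$$-3uv^{p-1}\le-puv^{p-1}-u^p\le e\le pu(2v)^{p-1}\le4uv^{p-1}.$$
Part (a) follows because $u^2v^{2p-2}\le(uv)^p$.

Suppose $r\le\Lambda\eta$. Then $uv^{p-1}\le\Lambda^{1-1/p}\eta\le\varepsilon\Lambda\eta$, which gives (b). The inequality $\eta\le2\ell(h,f)+2r$ gives (c).

Suppose $r>\Lambda\eta$. Then $v^p=r$ and $u\le\varepsilon v$, which gives (b). Moreover $\ell(h,f)\ge(1-\varepsilon)^pr\ge(1-2\varepsilon)r$, and $\eta/2\le2\Lambda\eta$. This gives (c). ∎

The second is the usual regret bound for this regularizer.

**Lemma 12.** *If $w_{t,i}|g_{t,i}|\le c_1/2$ for all $t$ and $i$, then for every $w^*\in\mathcal W$,*
$$\sum_t\langle g_t,w_t-w^*\rangle\le c_1K+c_2\log K+\frac1{c_2}\sum_{t,i}w_{t,i}g_{t,i}^2 .$$

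*Proof.* Let $G_t$ be the objective minimized by $w_t$, and let $B$ be the Bregman divergence of $\Phi$. First-order optimality gives $G_t(w_{t+1})\ge G_t(w_t)+B(w_{t+1},w_t)$. Therefore
$$G_{t+1}(w_{t+1})-G_t(w_t)\ge\langle g_t,w_t\rangle-\big[\langle g_t,w_t-w_{t+1}\rangle-B(w_{t+1},w_t)\big].$$

The bracket is a sum over coordinates of terms $g(w-z)-B(z,w)$, each concave in the new coordinate $z$. The derivative of such a term at $z=2w$ is at most $|g|-c_1/(2w)\le0$. To bound it, we may therefore assume $z\le2w$. In this range the regularizer has second derivative at least $c_2/(2w)$, so the term is at most
$$|g||z-w|-\frac{c_2}{4w}(z-w)^2\le\frac{wg^2}{c_2}.$$

Sum over $t$ and use $G_{T+1}(w_{T+1})\le G_{T+1}(w^*)$. The lemma follows because $\Phi$ varies by at most $c_1K\log2+c_2\log K$ on $\mathcal W$. ∎

**The tournament.** In each round, consider the duel involving the best surviving model. With probability at least $1-\beta$, all of these duels succeed. The best surviving loss then grows by a total factor of at most $\prod_j(1+\varepsilon/(4j^2))\le1+\varepsilon$. By Lemma 3 and Theorem 5, the number of labels is at most
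$$\sum_jk2^{1-j}\cdot O_p\big((j^2/\varepsilon)^{\max(2,p)}\log(2^j/\beta)\big)=O_{p,\beta}\big(k\varepsilon^{-\max(2,p)}\big).$$
This proves the label bound for $p\ge2$. For $p<2$, it shows that Step 1 costs $O_{p,\beta}(k)$ labels and gives $L_0\le2\,\mathrm{OPT}$ with probability at least $1-\xi$.

**Estimating the disagreements.** One unlabeled request decides whether $\rho_i=0$. If not, choose a finite range of powers of two that brackets $\rho_i$. Under Assumption 1, the range $[2^{-2\lambda},2^\lambda]$ works. (A selector without efficiency constraints can simply compute $\rho_i$.)

For each $z$ in the range, the request $(\eta_i,z)$ returns $\bot$ with probability $q_z=z/(z+\rho_i)$. By Hoeffding's inequality, polynomially many requests estimate all these probabilities, for all $i$, to within $\varepsilon/200$, except with probability $\xi$.

Some $q_z$ lies in $[1/3,2/3]$. For the estimate $\hat q_z$ closest to $1/2$, both $q_z$ and $\hat q_z$ therefore lie in $[0.3,0.7]$, where the log-odds function is 5-Lipschitz. So $z(1/\hat q_z-1)$ is within a factor $e^{\pm\varepsilon/40}$ of $\rho_i$. Multiplying it by $1+\varepsilon/4$ gives $\hat\rho_i$.

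**The shortlist.** We have $1/2\le\mathbb E\mu\le1$, so $\mathbb E_{Q_\mu}[r/\mu]\le2L_0$. By Markov's inequality,
$$\tau\le32L_0/\xi \tag{5}$$
with probability at least $1-\xi$. We claim that, with probability at least $1-\xi$,
$$\min_{i\in I}L_i\le\mathrm{OPT}/(1-2\varepsilon). \tag{6}$$

The incumbent belongs to $I$, so we may assume that an optimal model $i$ has $L_i<(1-2\varepsilon)L_0$. Then $\rho_i>0$, and Lemma 11(c) gives $\mathbb E\min(r,\Lambda\eta_i)\ge\rho_i/4$.

Under $Q_\mu$, the variable $Y=\min(r,\Lambda\eta_i)/\mu$ has mean at least $\rho_i/4$ and lies in $[0,2k\Lambda\rho_i]$. By Chebyshev's inequality, the average of $n$ copies falls below half its mean with probability at most $32k\Lambda/n$, which is at most $\xi$ in Step 2. Since $r/\mu\ge Y$, outside this event we have $\tau\ge2\rho_i\ge\hat\rho_i$. So $i\in I$, proving (6).

**The reweighting.** Condition on Steps 1 and 2, and let $\mathbb E_t$ also condition on the rounds before $t$. We have
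$$Z_t\le2\tau,\qquad 1\le Z_t/\mathbb E\mu_t\le1+\varepsilon,\qquad \sum_iw_{t,i}\eta_i\le\mu_t .$$
For $i\in I$, Lemma 11(a) shows that $e_i=0$ wherever $\mu_t=0$, and that $|e_i|\le2(\eta_i+r)$.

*Bias.* By (4) and Lemma 11(b),
$$|\mathbb E_tg_{t,i}-(L_i-L_0)|\le\varepsilon\rho_i+\varepsilon\,\mathbb E|e_i|+4\varepsilon L_0\le\varepsilon(3\tau+6L_0).$$

*Range.* By Lemma 11(b) and $\varepsilon\Lambda\ge1$,
$$w_{t,i}|g_{t,i}|\le\tau+8\varepsilon\Lambda\tau\le c_1/2 .$$

*Second moment.* By Lemma 11(a),
$$\mathbb E_t\sum_iw_{t,i}g_{t,i}^2\le2\tau^2+32Z_t^2\,\mathbb E_{Q_{\mu_t}}[r/\mu_t]\le2\tau^2+128\tau L_0 .$$

Let $j$ be the best model in $I$. Apply Lemma 12 with $w^*$ equal to the average of the point mass at $j$ and the uniform vector. The choice of $T$ gives
$$\frac1T\,\mathbb E\sum_t\langle g_t,w_t-w^*\rangle\le18\varepsilon\tau+\varepsilon(2\tau+128L_0).$$
The vector $2(w_t-w^*)$ is the output distribution at time $t$ minus the point mass at $j$. Its entries sum to zero and its $\ell_1$ norm is at most 2. Accounting for the bias,
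$$\mathbb E[L_{\rm out}-L_j]\le\varepsilon(46\tau+268L_0).$$

The excess $L_{\rm out}-L_j$ is nonnegative. With probability at least $1-\xi$, it is therefore at most $1/\xi$ times this bound. Together with (5), (6) and $L_0\le2\,\mathrm{OPT}$, this gives $L_{\rm out}\le(1+O_\beta(\varepsilon))\,\mathrm{OPT}$ with probability at least $1-5\xi$. Rescaling $\varepsilon$ proves the label bound.

**Implementation.** Each $w_t$ minimizes an explicit smooth, strongly convex function over $\mathcal W$, so it can be approximated in polynomial time. Only approximations are needed, since $\omega_t$ has slack of a factor 2 and the final draw may have total variation error $\xi$. The sampler is therefore efficient. Apply Theorem 4 with $\delta=\xi$, for a total failure probability of at most $7\xi=\beta$. For $p\ge2$, divide $\beta$ equally between the tournament and Theorem 4. ∎

### B.4 Proof of Theorem 8

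All lower bounds use the following construction. Let $Q$ be uniform, and divide the domain into a fixed number of cells of asymptotically equal size. The models are constant on each cell. The values $f(x)$ are drawn independently from a finitely supported law that depends on the cell. As $d\to\infty$, the realized losses converge in probability to their means. A model that is unacceptable for the mean losses is therefore returned with probability at most $\beta+o(1)$. We may assume that the selector queries exactly $n$ distinct points.

Suppose two such worlds share their models, $h_1$ is unacceptable in one, and $h_2$ is unacceptable in the other. Suppose also that their label laws have affinity at least $e^{-\chi}$ on every cell. Conditioning on the coins and inducting over the queries shows that the transcripts have affinity at least $e^{-n\chi}$. Le Cam's inequality gives
$$n\ge\frac1{2\chi}\log\frac1{4\beta}. \tag{7}$$

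**Case $V_\ell(\alpha)\le32$ and $\alpha\le3$.** Take $h_1\equiv a$ and $h_2\equiv b$ with $a\ne b$, and use labels in $\{a,b\}$. If $z$ is the log-odds of the label $b$, then $L_1/L_2=e^{z-z_0}$ for a constant $z_0$. Use the worlds $z_0\pm\zeta$, where $\zeta>\log\alpha$.

With $\psi(z)=\log(1+e^z)$, their affinity is
$$\exp\big(\psi(z_0)-\tfrac12\psi(z_0+\zeta)-\tfrac12\psi(z_0-\zeta)\big)\ge e^{-\zeta^2/8},$$
because $\psi''\le1/4$. Since $\gamma\le1/2$, we may take $\zeta=4\gamma$. Then (7) gives $n\ge\frac1{4\gamma^2}\log\frac1{4\beta}$, which suffices.

**Case $V_\ell(\alpha)>32$.** Fix any $U$ with $32\le U<V_\ell(\alpha)$. By (2), there are $a,b,y$ with $D>\gamma S$ such that
$$\sigma:=\frac{D^2-\gamma^2S^2}{US}>m^*(a,b).$$
Choose a label $y_0$ whose loss sum $S_0$ is at most $\sigma$, and let $D_0$ be its loss difference. Put $D'=D-D_0$. Since $|D_0|\le\sigma$ and $D-\gamma S\ge U\sigma/2$, we have
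$$D'-\gamma S\ge\tfrac12(D-\gamma S),\qquad D'\ge\tfrac12D .$$

Set
$$\theta=\min\{1,\,2\gamma S/D'\},\qquad \pi=\frac{2\gamma\sigma}{\theta D'-\gamma S}.$$

- If $\theta<1$, then $\pi=2\sigma/S\le2/U$, and $\pi\theta^2\le32\gamma^2\sigma S/D^2\le32\gamma^2/U$.
- If $\theta=1$, then $D\le4\gamma S$, and $\pi\le4\gamma(D+\gamma S)/(US)\le\min\{8,20\gamma^2\}/U$.

In both cases $\pi\le1/4$ and $\pi\theta^2\le32\gamma^2/U$.

Use two cells, with predictions $(a,b)$ on the first and $(b,a)$ on the second. In the first world, the label is $y$ with probability $\pi(1+\theta)$ on the first cell and $\pi(1-\theta)$ on the second. Otherwise it is $y_0$. Then
$$L_1-L_2=\pi\theta D'=\gamma(\pi S+2\sigma)>\gamma(L_1+L_2),$$
so $h_1$ is unacceptable. The second world exchanges the two label laws, making $h_2$ unacceptable. The affinity on each cell is
$$\pi\sqrt{1-\theta^2}+\sqrt{(1-\pi)^2-\pi^2\theta^2}\ \ge\ 1-\frac{\pi\theta^2}{1-\pi}\ \ge\ e^{-2\pi\theta^2}.$$
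Apply (7) and let $U\uparrow V_\ell(\alpha)$. ∎

### B.5 Proof of Theorem 9

We use the construction of Appendix B.4. Name two points of $\mathcal Y$ as 0 and 1, and scale their distance to 1.

**The term $k/\varepsilon^p$.** Use $k$ cells. Model $h_i$ predicts 1 on cell $i$ and 0 elsewhere. In world 0, every label is 0. World $j$ differs only on cell $j$, where each label equals $t$ with probability $\pi$.

For a general metric with $p=1$, take $t=1$ and $\pi=\varepsilon$. In world $j$ we then have $kL_j=1-\varepsilon$, while $kL_i=1+\varepsilon$ for $i\ne j$.

On the real line, take $t=\lfloor1/(2\varepsilon)\rfloor$ and $\pi=t^{-p}\le(4\varepsilon)^p$. Then $kL_i=2$ for $i\ne j$, while
$$kL_j=1-\pi+(1-1/t)^p<2-2\varepsilon .$$

In either case only $h_j$ is acceptable in world $j$. Let $n_j$ count the queries to cell $j$. Under a coupling, the runs in worlds 0 and $j$ agree until a nonzero label appears. Therefore
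$$1-\beta-o(1)\le\mathbb P_0(\text{output }j)+\pi\,\mathbb E_0n_j .$$
Summing over $j$ gives $n\ge(k(1-\beta)-1)/\pi\ge k/(4\pi)$.

**The term $\log k/\varepsilon^2$.** We use Assouad's argument. Take $J=\lfloor\log_2k\rfloor$ cells and one model for each vector in $\{0,1\}^J$, adding duplicates to reach $k$ models. Draw $s\in\{0,1\}^J$ uniformly. Labels in cell $j$ equal $s_j$ with probability $(1+\theta)/2$ and $1-s_j$ otherwise, where $\theta=4\varepsilon$.

A model that differs from $s$ in a fraction $q$ of the coordinates has mean loss $(1-\theta)/2+\theta q$. It is unacceptable if $q\ge1/8$. The selector's output therefore satisfies $\mathbb Eq\le1/8+\beta+o(1)$, which is at most $3/8$ for large $d$.

Let $P_s$ be the law of the transcript given $s$, and let $s^{(j)}$ be $s$ with bit $j$ flipped. The chain rule gives $\mathrm{KL}(P_s\|P_{s^{(j)}})\le3\theta^2\,\mathbb E_sn_j$. By Pinsker's and Jensen's inequalities,
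$$\mathbb Eq\ \ge\ \tfrac12\big(1-\mathbb E_{s,j}\mathrm{TV}(P_s,P_{s^{(j)}})\big)\ \ge\ \tfrac12\Big(1-\sqrt{3\theta^2n/(2J)}\Big).$$
Hence $n\ge J/(384\varepsilon^2)$. The larger of the two lower bounds is at least half their sum. ∎

### B.6 Proof of Corollary 10

By Theorems 5 and 8, $N_\ell(2,\alpha,\beta)$ is finite exactly when $V_\ell(\alpha)$ is finite.

Suppose $\alpha>\alpha^*$. Then for some $s\ge1$, every triple with $|D|>\gamma S$ satisfies $S\le s\,m^*$. Hence $V_\ell(\alpha)\le s$.

Suppose $\alpha<\alpha^*$. Then for some $\gamma'>\gamma$ and every $s$, there is a triple with $D\ge\gamma'S$ and $S>s\,m^*$. Hence $V_\ell(\alpha)\ge s(\gamma'^2-\gamma^2)$ for every $s$, and $V_\ell(\alpha)=\infty$. ∎
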